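# On the Convergence of Gummel's Method at Large Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gummel's nonlinear block Gauß-Seidel iteration for the steady state bipolar drift-diffusion model with constant coefficients and no recombination. The device is a Lipschitz domain of dimension $d\le3$ with arbitrary bounded doping, Dirichlet contacts, and an otherwise insulating boundary. We prove that every such device has a unique steady state at all sufficiently large biases. For $d\le2$ the undamped iteration then converges from every bounded initial guess, with an eventual linear rate that is bounded away from 1 uniformly in the bias. For $d=3$ we prove this for initial guesses with space charge bounded in $L^2$, the threshold depending on the bound. For uniform doping with neutral contacts we obtain global convergence at every bias, and for $d\le2$ this persists under small perturbations of the doping. Finally, the singular values of the derivative of Gummel's map at a steady state are $O(i^{-2/d})$ uniformly in the bias. At large bias this gives a uniform superlinear bound for GMRES.

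**Key words:** Drift-diffusion model, Gummel's method, global convergence, uniqueness, GMRES.

**AMS(MOS) Classification:** 35J57, 65B99, 65J15, 82D37.

## 1 Introduction.

This paper deals with the solution by decoupling of the steady state semiconductor equations

$$\nabla\cdot(e^{u-v}\nabla v)=0,\tag{1.1}$$

$$\nabla\cdot(e^{w-u}\nabla w)=0,\tag{1.2}$$

$$-\Delta u+e^{u-v}-e^{w-u}-k_1=0.\tag{1.3}$$

Here $u$ is the electrostatic potential, $v$ and $w$ are the quasi-Fermi levels, and $k_1$ is the doping. Given $u$, Gummel's method [8] solves (1.1) and (1.2), and then solves (1.3) for a new potential $Tu$. Kerkhoven and Saad [13] accelerated this iteration by Chebyshev polynomials and by GMRES, and explained their results through the spectrum of the derivative $T_u$. Underlying their work is the question of how $T$ behaves when the applied voltages are not small.

The classical convergence and uniqueness theorems for general devices assume a small bias; see Mock [15], Kerkhoven [11] and Jerome [9]. Smallness is still assumed in recent work on the stability of nonequilibrium steady states [10]. At arbitrary bias, Kerkhoven's spectral analysis [12], quoted as Theorem A.2 in [13], gives *local* convergence for *constant* doping in *one* dimension. Also in one dimension, uniqueness at arbitrary bias is known for special dopings [1, 17]. The work closest to ours on large voltages is that of Alabau [2], who determined the asymptotics of the current-voltage curve of one-dimensional devices. Multiple steady states do occur [3], so some restriction on the device or the bias is needed. We know of no earlier uniqueness or convergence theorem at large bias for general doping in two or three dimensions.

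We show that, for a fixed device with Dirichlet contacts and an otherwise insulating boundary, nonuniqueness is confined to a bounded set of biases. In one and two dimensions the same is true of any failure of Gummel's method, whatever the initial guess. In three dimensions our threshold depends on a bound for the space charge of the initial guess. The precise statement is Theorem 2.1.

The proof has two parts. In §3 we show that at large bias the carrier densities respond only weakly to a change of potential. This gives uniqueness and convergence from initial guesses of bounded space charge. That a strong incompressible drift makes a Dirichlet problem strongly coercive is a known phenomenon; see Berestycki, Hamel and Nadirashvili [4]. A general initial guess, however, may cancel the applied field altogether. In §4 we therefore prove an inequality for the electrostatic energy along the iteration, valid for all potentials, with constants independent of the bias. This is the main new tool. For uniform doping the same method makes the energy a Lyapunov function. It extends the convergence assertion of Theorem A.2 of [13] from local to global, and from one dimension to three.

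In §5 we turn to acceleration. The GMRES estimate in Theorem 5.1 of [13] assumes diagonalizability and a clustering rate, and that rate was left unproved for Gummel's map. We prove it for our devices, uniformly in the bias. Combined with an inequality of Moret [16], this yields a GMRES bound at large bias that does not need diagonalizability. Standard facts about the model are collected in Appendix A.

## 2 Fixed Point Convergence.

A *device* consists of the following data:

- a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\le3$;
- pairwise disjoint closed contacts $\Gamma_1,\dots,\Gamma_m\subset\partial\Omega$, $m\ge2$, of positive surface measure, with union $\Gamma$ (for $d=1$, the two endpoints);
- a doping $k_1\in L^\infty(\Omega)$ and a built-in potential $b\in H^1(\Omega)\cap L^\infty(\Omega)$.

For a bias $V=(V_1,\dots,V_m)$ we impose $v=w=V_i$ and $u=V_i+b$ on $\Gamma_i$, and homogeneous Neumann conditions elsewhere. Ohmic contacts are the case $2\sinh b=k_1$ on $\Gamma$. After adding a constant to all potentials we may assume $\min V_i=0$. Then $|V|=\max V_i$ is the largest voltage between two contacts.

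A *device constant* depends only on $\Omega$, the contacts, $b$, and an upper bound for $\|k_1\|_\infty$. Unless stated otherwise, $C$ denotes such a constant. In particular it does not depend on $V$.

We write $\|\cdot\|_r$ for the $L^r$ norm, and

$$\langle y,\psi\rangle=\int_\Omega\nabla y\cdot\nabla\psi,\qquad \|y\|^2=\langle y,y\rangle,\qquad X=\{\psi\in H^1:\psi|_\Gamma=0\}.$$

The space $X$ is a Hilbert space, and $\|\psi\|_6\le C\|\psi\|$ on $X$. The statement $\Delta y=f$ will always mean that $\langle y,\psi\rangle=-\int f\psi$ for all $\psi\in X$, so it includes the Neumann condition. On $Y=\{\mu\in X:\Delta\mu\in L^2\}$, Lemma A.1 gives

$$\|\mu\|+\|\mu\|_\infty\le C\|\Delta\mu\|_2.\tag{2.1}$$

Let $h$ solve $\Delta h=0$ with $h=V_i$ on $\Gamma_i$, so that $0\le h\le|V|$. Only the trace of $b$ on $\Gamma$ matters, so we take $\Delta b=0$. Let $b_-$ and $b_+$ be the essential infimum and supremum of this trace, and put $B=\max|b_\pm|$. The admissible potentials and their energy are

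$$\mathcal U=h+b+(X\cap L^\infty),\qquad E(u)=\|u-h-b\|^2.$$

For $u\in\mathcal U$ let $v,w$ solve (1.1) and (1.2), and put

$$N=u-v,\qquad P=w-u,\qquad n=e^N,\qquad p=e^P.$$

These functions lie in $H^1\cap L^\infty$, and $N=-P=b$ on $\Gamma$. For all $\psi\in X$,

$$\int n\nabla v\cdot\nabla\psi=\int p\nabla w\cdot\nabla\psi=0,\tag{2.2}$$

where $n\nabla v=n\nabla u-\nabla n$ and $p\nabla w=p\nabla u+\nabla p$. The image $\tilde u=Tu\in\mathcal U$ solves

$$\Delta\tilde u=q(\tilde u)-k_1,\qquad q(s)=e^{s-v}-e^{w-s}.\tag{2.3}$$

The function $q$ is increasing in $s$. With $\delta=\tilde u-u$ we have $q(\tilde u)=ne^\delta-pe^{-\delta}$.

Steady states are the fixed points $u^*$ of $T$, and at least one exists. A star marks the quantities belonging to $u^*$. The iterates are $u_{j+1}=Tu_j$.

**Theorem 2.1** *Consider any device.*

*(a) There is a device constant $V_*$ such that for $|V|\ge V_*$ the steady state $u^*$ is unique.*

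*(b) For every $R\ge0$ there are $V_R\ge V_*$ and $\rho_R<1$, depending only on the device and $R$, such that $|V|\ge V_R$, $u_0\in\mathcal U$ and $\|\Delta u_0\|_2\le R$ imply*

$$\|u_{j+1}-u^*\|\le\rho_R\|u_j-u^*\|\qquad\text{for all }j\ge0.$$

*(c) Let $d\le2$. There are device constants $V_{**}\ge V_*$, $C$ and $\rho<1$ such that, for $|V|\ge V_{**}$ and every $u_0\in\mathcal U$,*

$$\|u_j-u^*\|\le C\rho^{\,j-E(u_0)}\qquad\text{for all }j\ge E(u_0)+1.$$

Since $T$ maps all of $L^\infty$ into $\mathcal U$, part (c) gives convergence from every bounded initial guess. Part (b) applies with $R=0$ to $u_0=h+b$. By Lemma 3.2 below, the quasi-Fermi levels converge at the same rate as the potential.

We shall use the following operators. Let $\iota:X\to L^2$ be the inclusion. Then $\|\iota\|^2=1/\lambda_1$, where $\lambda_1$ is the first eigenvalue of $-\Delta$ on $X$, and $\mu=-\iota^*\Delta\mu$ for $\mu\in Y$. For a function $0\le c\le L$, the operator $M_c=\iota^*c\,\iota$ is self-adjoint on $X$ with spectrum in $[0,L/\lambda_1]$. Hence

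$$\|(I+M_c)^{-1}\|\le1,\qquad \|(I+M_c)^{-1}M_c\|\le\frac{L}{L+\lambda_1}.\tag{2.4}$$

## 3 Uniqueness and Contraction at Large Bias.

### 3.1 Bounds that do not depend on the bias

Let $S_t(s)=\operatorname{sign}(s)(|s|-t)^+$. The first lemma is a truncation argument of a familiar kind. The sign property used in part (b) is standard for this system; see, e.g., [6].

**Lemma 3.1** *(a) If $u\in\mathcal U$ and $\Delta u\in L^2$, then $N$ and $-P$ take their values in $[b_--C\|\Delta u\|_2,\ b_++C\|\Delta u\|_2]$.*

*(b) Every steady state, at every bias, satisfies*

$$\|N^*\|_\infty+\|P^*\|_\infty+\|\Delta u^*\|_\infty+\|u^*-h\|+\|u^*-h\|_\infty\le C.$$

*Proof.* Let $f$ be continuous and piecewise linear with slopes 0 and 1, and let it vanish on $[b_-,b_+]$. The test function $\int_{b_-}^Ne^{-s}f'(s)\,ds$ in (2.2) gives $\langle v,f(N)\rangle=0$. Since $f'=(f')^2$, this is the first of the identities

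$$\|f(N)\|^2=\langle u,f(N)\rangle,\qquad \|f(P)\|^2=-\langle u,f(P)\rangle.\tag{3.1}$$

The second follows in the same way when $f$ vanishes on $[-b_+,-b_-]$.

For (a), take $f(s)=S_t(s\mp\frac12(b_++b_-))$ with $t\ge\frac12(b_+-b_-)$, and apply Lemma A.1 with right-hand side $\Delta u$.

For (b), add the two identities with $f=S_t$, $t\ge B$. Since $(n^*-p^*)(S_tN^*-S_tP^*)\ge0$,

$$\|S_tN^*\|^2+\|S_tP^*\|^2=-\int(n^*-p^*-k_1)(S_tN^*-S_tP^*)\le\int|k_1|\,(|S_tN^*|+|S_tP^*|).$$

Lemma A.1, applied to $S_BN^*$ and $S_BP^*$, bounds $N^*$ and $P^*$. The other bounds follow from (2.3) and (2.1). □

The next identity is a nonlinear counterpart of the fact that the eigenvalues of the linearized continuity map lie on a circle ([12]; Theorem A.1 in [13]).

**Lemma 3.2** *For $u\in\mathcal U$ and any steady state $u^*$,*

$$\int n^*|\nabla(u-u^*)|^2=\int n^*|\nabla(v-v^*)|^2+\int n^*|\nabla(N-N^*)|^2.$$

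*The same holds with $p,w,P$ in place of $n,v,N$.*

*Proof.* Put $\xi=N-N^*\in X$. Test the equation for $v$ with $1-e^{-\xi}$ and the equation for $v^*$ with $\xi$. As $ne^{-\xi}=n^*$, subtraction gives $\int n^*\nabla(v-v^*)\cdot\nabla\xi=0$. Now use $u-u^*=(v-v^*)+\xi$. The holes are treated in the same way. □

### 3.2 The response of the densities

**Lemma 3.3** *There are a device constant $V'$ and numbers $\epsilon_V$, depending only on device constants and $|V|$, with $\epsilon_V\to0$ as $|V|\to\infty$, such that the following holds. Let $|V|\ge V'$, let $u^*$ be a steady state, and let $F\in L^2(\Omega)^d$. Suppose that $y\in X\cap L^\infty$ satisfies, for one choice of sign,*

$$\int(\nabla y\mp y\nabla u^*-F)\cdot\nabla(\gamma y)=0\qquad\text{for all }\gamma\in H^1\cap L^\infty.$$

*Then $\|y\|_2\le\epsilon_V\|F\|_2$.*

*Proof.* Assume $|V|\ge2$. Put $U=\pm u^*$, $\tau=1/|V|$ and $\gamma=e^{-\tau U}$. By Lemma 3.1(b), $C^{-1}\le\gamma\le C$. We eliminate the term containing $y\nabla y\cdot\nabla U$ by means of $\langle U,\gamma y^2\rangle=-\int\gamma y^2\Delta U$. The hypothesis becomes

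$$\int\gamma\Big[|\nabla y|^2+\frac{\tau(1-\tau)}2y^2|\nabla U|^2+\frac{1+\tau}2y^2\Delta U\Big]=\int\gamma F\cdot(\nabla y-\tau y\nabla U).$$

Hence $Q=\|y\|^2+\tau\int y^2|\nabla u^*|^2$ satisfies

$$Q\le C\|y\|_2^2+C\|F\|_2Q^{1/2}.\tag{3.2}$$

Let $\Omega_0=\{|\nabla u^*|<|V|^{3/4}\}$. Using the $L^6$ embedding on $\Omega_0$, and the second term of $Q$ on its complement, we get

$$\|y\|_2^2\le\big(C|\Omega_0|^{2/3}+|V|^{-1/2}\big)Q.\tag{3.3}$$

We claim that $|\Omega_0|\to0$ as $|V|\to\infty$, uniformly over biases, steady states, and dopings with the given bound. Otherwise there is a sequence with $|V|\to\infty$ along which $|\Omega_0|$ stays bounded below. Pass to a subsequence on which $V/|V|$ converges, and let $\hat h$ be the harmonic function with the limiting contact values. Since $\|u^*-h\|\le C$, we have $\nabla u^*/|V|\to\nabla\hat h$ in $L^2$, and almost everywhere along a further subsequence.

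The function $\hat h$ equals 0 on one contact and 1 on another. It is therefore a nonconstant real analytic function on the connected set $\Omega$, and $\nabla\hat h\ne0$ almost everywhere. Thus the indicator of $\Omega_0$ tends to 0 almost everywhere, a contradiction.

For large $|V|$, (3.3) allows us to absorb the first term on the right of (3.2). Then $Q\le C\|F\|_2^2$, and (3.3) gives the result. □

Let $u\in\mathcal U$ and $\mu=u-u^*$. By (2.2), the lemma applies to $y=n-n^*$ with the upper sign and $F=n\nabla\mu$. It applies to $y=p-p^*$ with the lower sign and $F=-p\nabla\mu$. Together with Lemma 3.1(a) this gives, for $|V|\ge V'$ and $\Delta u\in L^2$,

$$\|n-n^*\|_2+\|p-p^*\|_2\le2\epsilon_V\,e^{B+C\|\Delta u\|_2}\,\|\mu\|.\tag{3.4}$$

### 3.3 Proof of Theorem 2.1, parts (a) and (b)

If $u$ is a second steady state, then $\Delta\mu=(n-n^*)-(p-p^*)$ and $\|\Delta u\|_2\le C$. So (2.1) and (3.4) give $\|\mu\|\le C\epsilon_V\|\mu\|$. This proves (a).

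For (b), put $\mu_j=u_j-u^*$. Let $C_0$ be a device constant bounding $\|n^*+p^*\|_\infty$ and $\|\Delta u^*\|_2$. By (2.1) there is $R_1$, depending only on the device and $R$, with $\|\mu_0\|+\|\mu_0\|_\infty\le R_1-1$. Define

$$L=C_0e^{2R_1},\qquad R_2=R+C_0+2R_1L|\Omega|^{1/2}+1,\qquad \rho_R=\frac12\Big(1+\frac L{L+\lambda_1}\Big).$$

None of these depends on $V$. Hence $\eta=2\epsilon_Ve^{B+CR_2}$, with $C$ from (3.4), is as small as we wish for large $|V|$. We prove by induction that

$$\|\mu_j\|\le R_1\rho_R^j,\qquad\|\mu_j\|_\infty\le R_1-\rho_R^j,\qquad\|\Delta u_j\|_2\le R_2.\tag{3.5}$$

This holds for $j=0$. Assume it for $j$, and write $u=u_j$, $\mu=\mu_j$ and $\tilde\mu=\mu_{j+1}$. By (2.3),

$$\Delta\tilde\mu=n(e^\delta-1)+p(1-e^{-\delta})+r=c\,(\tilde\mu-\mu)+r,\qquad r=(n-n^*)-(p-p^*).$$

Here $c\ge0$ is bounded, and $\|r\|_2\le\eta\|\mu\|$ by (3.4). Let $\psi\in Y$ solve $\Delta\psi=r$. Then $y=\tilde\mu-\psi$ satisfies $\Delta y=c\,(y-(\mu-\psi))$, so the maximum principle gives $\|y\|_\infty\le\|\mu-\psi\|_\infty$. Therefore

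$$\|\tilde\mu\|_\infty\le\|\mu\|_\infty+2\|\psi\|_\infty\le R_1-\rho_R^j+C\eta R_1\rho_R^j\le R_1-\rho_R^{j+1},$$

provided that $C\eta R_1\le1-\rho_R$. In particular $|\delta|\le2R_1$.

Now write the same equation as

$$\Delta\tilde\mu=n^*(e^\delta-1)+p^*(1-e^{-\delta})+\hat r=\hat c\,\delta+\hat r,\qquad \hat r=(n-n^*)e^\delta-(p-p^*)e^{-\delta}.$$

Then $0\le\hat c\le L$ and $\|\hat r\|_2\le e^{2R_1}\eta\|\mu\|$. If $e^{2R_1}\eta R_1\le1$, it follows that $\|\Delta\tilde u\|_2\le R_2$. Moreover $\tilde\mu=(I+M_{\hat c})^{-1}(M_{\hat c}\mu-\iota^*\hat r)$. By (2.4), for small $\eta$,

$$\|\tilde\mu\|\le\Big(\frac L{L+\lambda_1}+\lambda_1^{-1/2}e^{2R_1}\eta\Big)\|\mu\|\le\rho_R\|\mu\|.$$

The three conditions on $\eta$ do not involve $j$. This proves (3.5) and part (b). □

## 4 Global Convergence.

To control the energy of $Tu$ we insert an intermediate potential $z=u+Z(N,P)$. We choose $Z$ so that the continuity equations give $E(z)\le E(u)$, while the charge $q(z)$ is bounded. The Poisson step can then raise the energy above $E(z)$ only by a constant.

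### 4.1 An energy inequality

For a smooth function $\Phi(N,P)$ on $\mathbb R^2$ define

$$Z=\Phi_N+\Phi_P-\Phi,\qquad\alpha=\Phi_N-\Phi_{NN},\qquad\beta=\Phi_{PP}-\Phi_P.$$

We call $\Phi$ *admissible* if, on the segment $\{(s,-s):b_-\le s\le b_+\}$, the functions $e^{-N}\Phi_N$ and $e^{-P}\Phi_P$ are constant and $Z=0$. We use the same letters for the compositions of these functions with $(N(x),P(x))$.

**Lemma 4.1** *Let $\Phi$ be admissible and $u\in\mathcal U$. Then $z=u+Z\in\mathcal U$, and*

$$E(z)=E(u)-2A+\|Z\|^2,\qquad A=\int\big(\alpha|\nabla N|^2+\beta|\nabla P|^2\big).$$

*Proof.* Up to additive constants, $e^{-N}\Phi_N$ and $e^{-P}\Phi_P$ belong to $X$. Use them as test functions in the two equations (2.2). We have

$$n\nabla(e^{-N}\Phi_N)=-\alpha\nabla N+\Phi_{NP}\nabla P,\qquad p\nabla(e^{-P}\Phi_P)=\Phi_{NP}\nabla N+\beta\nabla P,$$

and the sum of these two vectors is $\nabla Z$. Insert $\nabla v=\nabla u-\nabla N$ and $\nabla w=\nabla u+\nabla P$, and add the equations. The terms containing $\nabla N\cdot\nabla P$ cancel, leaving $\langle u,Z\rangle=-A$. Finally $Z\in X$, so $\langle h+b,Z\rangle=0$, and expansion of $E(u+Z)$ gives the result. □

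**Theorem 4.1** *There are device constants $K>B$, $c_0>0$ and $C$ such that, for every bias and every $u\in\mathcal U$,*

$$E(Tu)+c_0D(u)\le E(u)+C,\qquad D(u)=\|S_KN\|^2+\|S_KP\|^2+\|Tu-u\|^2.$$

*Proof.* The function $\Phi=(N-P)/2$ would give $q(z)=0$, but in general it is not admissible. We modify it near the contact values, and remove the modification slowly where one of the densities is large.

Choose $K>B$ and a smooth function $\theta$ supported in $[-K,K]$, with

$$\theta(s)=-s\ \text{ on }[-B,B],\qquad-1\le\theta'\le\tfrac12.$$

Put $g(s)=\int_0^\infty e^{-t}\theta(s+t)\,dt$. Then $g-g'=\theta$, and $g=0$ on $[K,\infty)$. Let $\Lambda$ be a common bound for $|\theta|$, $|g|$ and $|g'|$.

Next choose a smooth $\chi:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,K]$ and to 0 on some interval $[K',\infty)$, with

$$\Lambda|\chi'|\le\tfrac1{20}\sqrt{1-\chi},\qquad\Lambda|\chi''|\le\tfrac1{20}.$$

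For example, take $\chi(s)=1-\zeta\big(\frac{s-K}{K'-K}\big)^2$, where $\zeta$ is a fixed smooth step from 0 to 1 on $[0,1]$ and $K'$ is large. Define

$$2\Phi=N-P+\chi(P)g(N)-\chi(N)g(P).$$

Differentiation gives

$$
\begin{aligned}
2Z&=P-N-\chi(P)\theta(N)+\chi(N)\theta(P)+\chi'(P)g(N)-\chi'(N)g(P),\\
2\alpha&=1+\chi(P)\theta'(N)+(\chi''-\chi')(N)\,g(P),\\
-2Z_N&=1+\chi(P)\theta'(N)-\chi'(P)g'(N)-\chi'(N)\theta(P)+\chi''(N)g(P).
\end{aligned}
$$

We verify three properties.

First, $\Phi$ is admissible. On $[-B,B]^2$ we have $Z=0$ and $2e^{-N}\Phi_N=e^{-N}(1+g'(N))$. The derivative of the last expression is $-e^{-N}(1+\theta'(N))$, which vanishes on $(-B,B)$. The same argument applies to $e^{-P}\Phi_P$.

Second, the charge at $z$ is bounded. The function $W=Z+(N-P)/2$ is bounded on $\mathbb R^2$ and vanishes when $\max(N,P)\ge K'$. Hence

$$|q(z)|=2e^{(N+P)/2}|\sinh W|\le C.\tag{4.1}$$

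Third, $Z_N^2\le0.9\,\alpha$ everywhere, and $\alpha\ge0.45$ for $|N|\ge K$. Indeed, if $N\le K$, then $2\alpha=1+\chi(P)\theta'(N)$ lies in $[1-\chi(P),\frac32]$, and equals 1 for $N\le-K$. Therefore $2|Z_N|\le2\alpha+\frac1{20}\sqrt{2\alpha}$, and

$$Z_N^2\le\frac\alpha2\Big(\sqrt{3/2}+\frac1{20}\Big)^2\le0.9\,\alpha.$$

If $N\ge K$, then $\theta'(N)=g'(N)=0$, so $|2\alpha-1|\le0.1$ and $|2Z_N+1|\le0.1$. Both assertions follow in this case too.

Since $\Phi(P,N)=-\Phi(N,P)$, we have $\beta(N,P)=\alpha(P,N)$ and $Z(P,N)=-Z(N,P)$. So the corresponding assertions hold for $Z_P$ and $\beta$. Consequently

$$\|Z\|^2\le1.8\,A,\qquad A\ge0.45\big(\|S_KN\|^2+\|S_KP\|^2\big),\tag{4.2}$$

and Lemma 4.1 gives $E(z)\le E(u)-A/5$.

For the Poisson step we use (2.3), the monotonicity of $q$, and (4.1):

$$
\begin{aligned}
E(z)-E(\tilde u)&=\|\tilde u-z\|^2+2\int(q(\tilde u)-k_1)(\tilde u-z)\\
&\ge\|\tilde u-z\|^2+2\int(q(z)-k_1)(\tilde u-z)\ \ge\ \tfrac12\|\tilde u-z\|^2-C.
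\end{aligned}
$$

Thus $E(\tilde u)+A/5+\frac12\|\tilde u-z\|^2\le E(u)+C$. Since $\tilde u-u=(\tilde u-z)+Z$, the theorem follows from (4.2). □

### 4.2 Proof of Theorem 2.1, part (c)

Let $J=\lfloor E(u_0)\rfloor+1$. Summing the inequality of Theorem 4.1 gives

$$c_0\sum_{j<J}D(u_j)\le E(u_0)+CJ\le(1+C)J.$$

So $D(u_j)\le(1+C)/c_0$ for some $j<J$. At this step $S_KN+\delta$ and $S_KP-\delta$ are bounded in $X$ by a device constant, and

$$|\Delta u_{j+1}|\le e^K\big(e^{S_KN+\delta}+e^{S_KP-\delta}\big)+|k_1|.$$

For $d\le2$, the integral $\int e^{2|\psi|}$ is bounded on bounded subsets of $X$. This is Trudinger's inequality [18] for $d=2$, and the embedding in $L^\infty$ for $d=1$. Hence $\|\Delta u_{j+1}\|_2\le R_0$ for a device constant $R_0$, and $\|u_{j+1}-u^*\|\le C$ by (2.1).

Now apply part (b) with $R=R_0$ to the orbit starting at $u_{j+1}$. As $j+1\le E(u_0)+1$, this proves (c) with $V_{**}=V_{R_0}$ and $\rho=\rho_{R_0}$. □

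### 4.3 Nearly uniform doping

For the following devices no restriction on the bias is needed.

**Theorem 4.2** *Let $b$ be constant, and put $k_0=2\sinh b$ and $u^\circ=h+b$.*

*(a) If $k_1=k_0$, then for every bias and every $u\in\mathcal U$,*

$$\|Tu-u^\circ\|\le\frac L{L+\lambda_1}\|u-u^\circ\|,\qquad L=2e^{|V|}\cosh b.$$

*(b) Let $d\le2$ and $\kappa>|k_0|$. There is $\eta>0$ with the following property. If $\|k_1\|_\infty\le\kappa$ and $\|k_1-k_0\|_2\le\eta$, then at every bias the steady state is unique, and the iterates converge to it in $H^1$ from every $u_0\in\mathcal U$.*

*Proof.* The symmetry $(u,v,w,k_1,b,V)\mapsto(-u,-w,-v,-k_1,-b,-V)$ allows us to assume $k_0\ge0$. Put

$$\omega(s)=\operatorname{arcsinh}\big(\tfrac12k_0e^{-s/2}\big),\qquad H(s)=\int_0^\infty e^{-t}\omega(s+2t)\,dt,\qquad\Phi=\frac{N-P}2-H(N+P).$$

Since $H-2H'=\omega$, we have $Z=(P-N)/2+\omega(N+P)$. Thus $Z(b,-b)=0$, the function $\Phi$ is admissible, and $q(z)=k_0$.

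The function $a=-\omega'=\frac12\tanh\omega$ is nonincreasing with values in $[0,\frac12)$. Hence $\bar a=-H'$ lies in $[0,a]$. We compute

$$2\alpha=1+a+\bar a,\qquad2\beta=1-a-\bar a,\qquad\nabla Z=-(\tfrac12+a)\nabla N+(\tfrac12-a)\nabla P.$$

By convexity,

$$|\nabla Z|^2\le(\tfrac12+a)|\nabla N|^2+(\tfrac12-a)|\nabla P|^2\le2\alpha|\nabla N|^2+2\beta|\nabla P|^2.$$

Lemma 4.1 now gives $\|z-u^\circ\|\le\|u-u^\circ\|$. By the mean value theorem, $\Delta\tilde u=c\,(\tilde u-z)+k_0-k_1$, where $c=q'(s)$ for some $s$ between $z$ and $\tilde u$. That is,

$$\tilde u-u^\circ=(I+M_c)^{-1}\big[M_c(z-u^\circ)+\iota^*(k_1-k_0)\big].\tag{4.3}$$

From $0\le v,w\le|V|$ we get $q(b)\le k_0\le q(b+|V|)$, so $b\le z\le b+|V|$. If $k_1=k_0$, the maximum principle gives the same bounds for $\tilde u$. Then $c\le2e^{|V|}\cosh b$, and (a) follows from (2.4).

For (b), Theorem 2.1(c) leaves only the range $|V|\le V_{**}$, where $V_{**}$ depends on the doping only through $\kappa$. In this range $c\le C$ by (A.1). So (4.3) gives, for some device constant $\rho'<1$,

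$$\|\tilde u-u^\circ\|\le\rho'\|u-u^\circ\|+C\eta,\qquad\|\Delta\tilde u\|_2\le C(\|u-u^\circ\|+\eta).$$

Every orbit therefore satisfies $\|\Delta u_j\|_2\le C\eta$ for large $j$, and so does every steady state.

Fix a steady state $u^*$, and let $u=u_j$ with $j$ this large. By Lemma 3.1(a) and (2.1), the functions $N-b$, $P+b$, $N^*-b$, $P^*+b$ and $\delta$ are $O(\eta)$ in $L^\infty$. Subtracting the two Poisson equations gives

$$(I+M_{c_1+c_2})(\tilde u-u^*)=M_{c_1}(v-v^*)+M_{c_2}(w-w^*),$$

with $c_1=e^b+O(\eta)$ and $c_2=e^{-b}+O(\eta)$ uniformly. By Lemma 3.2, $\|v-v^*\|$ and $\|w-w^*\|$ are at most $(1+C\eta)\|u-u^*\|$. Hence

$$\|\tilde u-u^*\|\le\Big(\frac{2\cosh b}{2\cosh b+\lambda_1}+C\eta\Big)\|u-u^*\|.$$

For small $\eta$ the factor is less than 1. Every orbit thus converges to $u^*$, which is therefore the only steady state. □

## 5 Chebyshev and GMRES Acceleration.

The mapping $T$ is Fréchet differentiable on $u^*+Y$ (Appendix A). Let $T_u$ denote its derivative at $u^*$, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. Put

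$$\bar c=e^{b_+}+e^{-b_-},\qquad\rho_\infty=\frac{\bar c}{\bar c+\lambda_1}.$$

The number $\rho_\infty$ does not depend on the doping in the interior of the device. For uniform doping in one dimension it is the large-bias limit of the bound in Theorem A.2 of [13].

**Theorem 5.1** *Consider any device. The derivative $T_u$ extends to a compact operator on $X$ with the following properties.*

*(a) At every bias and every steady state, $\sigma_i(T_u)\le Ci^{-2/d}$. For $t>0$, at most $Ct^{-d/2}$ eigenvalues, counted with algebraic multiplicity, have modulus at least $t$.*

*(b) For $|V|\ge V'$, the operator $T_u$ is within $C\epsilon_V$ in norm of a self-adjoint operator with spectrum in $[0,\rho_\infty]$.*

*(c) For $|V|$ above a device constant, the residuals of GMRES for any equation $(I-T_u)x=f$, in the inner product of $X$, satisfy*

$$\|r_\ell\|\le C^\ell(\ell!)^{-2/d}\|r_0\|.$$

*Proof.* Let $\mu\in Y$, and let $\dot n,\dot p\in L^2$ be the derivatives of $n,p$ along $u^*+t\mu$ at $t=0$. By Lemmas 3.1(b) and 3.2, $\|(N-N^*)/t\|\le C\|\mu\|$. Along a sequence $t\to0$ these quotients converge almost everywhere to $\dot n/n^*$. Hence $\dot n/n^*\in X$, with norm at most $C\|\mu\|$. The same holds for $\dot p/p^*$.

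Since $Y$ is dense in $X$, the map $G\mu=\dot n-\dot p$ extends to

$$G=n^*\iota\,\Xi_1-p^*\iota\,\Xi_2:X\to L^2,$$

where $\Xi_1,\Xi_2$ are operators on $X$ of norm at most $C$. With $c_*=n^*+p^*$, differentiation of (2.3) gives $\Delta T_u\mu=c_*(T_u\mu-\mu)+G\mu$. Therefore

$$T_u=(I+M_{c_*})^{-1}\iota^*(c_*\iota-G).\tag{5.1}$$

On a bounded Lipschitz domain $\sigma_i(\iota)\le Ci^{-1/d}$, as follows by extension to a cube. The right side of (5.1) is a sum of three terms, each containing the factors $\iota^*$ and $\iota$. The singular value inequalities for sums and products [7, Ch. II] give the first assertion of (a). By Weyl's inequality [7, Ch. II], the $i$-th largest eigenvalue modulus is at most $(\sigma_1\cdots\sigma_i)^{1/i}\le Ci^{-2/d}$. This gives the second.

For (b), passage to the limit in (3.4) gives $\|G\|\le C\epsilon_V$. Next let $y=(n^*-e^{b_+})^+\in X\cap L^\infty$. For $\gamma\in H^1\cap L^\infty$, the gradient of $\gamma y$ vanishes almost everywhere on $\{y=0\}$, and $\langle h,\gamma y\rangle=0$. By (2.2), Lemma 3.3 therefore applies with $F=e^{b_+}\nabla(u^*-h)$, and $\|y\|_2\le C\epsilon_V$. Likewise $\|(p^*-e^{-b_-})^+\|_2\le C\epsilon_V$.

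Put $c=\min(c_*,\bar c)$. The embedding of $X$ in $L^4$ gives

$$\|M_{c_*}-M_c\|\le C\|c_*-c\|_2\le C\epsilon_V.$$

So $T_u$ is within $C\epsilon_V$ of $(I+M_c)^{-1}M_c$, which proves (b).

By (b), $\|(I-T_u)^{-1}\|\le2/(1-\rho_\infty)$ for large $|V|$. Moret's inequality [16] implies that, if $\mathcal K$ is compact on a Hilbert space and $I-\mathcal K$ is invertible, then GMRES for $I-\mathcal K$ satisfies

$$\|r_\ell\|\le\|(I-\mathcal K)^{-1}\|^\ell\,\sigma_1(\mathcal K)\cdots\sigma_\ell(\mathcal K)\,\|r_0\|.$$

Together with (a), this gives (c). □

Part (a) is the clustering hypothesis (5.3) of [13], with $r=d/2$. By part (b), the spectrum lies within $C\epsilon_V$ of $[0,\rho_\infty]$. It is thus enclosed by an ellipse with foci $0$ and $\rho_\infty$ which shrinks to this interval as $|V|\to\infty$. Chebyshev acceleration of the linearized iteration with these foci has asymptotic convergence factor at most

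$$\frac{1-\sqrt{1-\rho_\infty}}{1+\sqrt{1-\rho_\infty}}+o(1).$$

Its parameters require only $\lambda_1$ and the contact densities, and no eigenvalue estimates for $T_u$.

## 6 Conclusion

Gummel's method is often damped at high voltages in practice; see, e.g., [5]. For the devices of §2 in one and two dimensions, we have shown that the undamped iteration can fail only on a bounded set of biases, and that this set is empty for nearly uniform doping with uniform contacts. In three dimensions we have proved uniqueness at large bias and convergence from initial guesses of bounded space charge. Convergence from every initial guess, for general doping, remains open there. The only step that requires $d\le2$ is the use of Trudinger's inequality in §4.2.

Our thresholds are not explicit, and we do not claim that they lie in the operating range of a given device. The results concern the continuous model (1.1–1.3). They do not cover recombination, variable mobilities, or an oxide layer such as that of the MOSFET computed in [13].

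## A The Semiconductor Model

We recall the classical construction of $T$; see [9, 15]. For $u\in L^\infty$, equations (1.1) and (1.2) are the linear, uniformly elliptic problems

$$\nabla\cdot(e^u\nabla e^{-v})=0,\qquad\nabla\cdot(e^{-u}\nabla e^w)=0.$$

They have unique weak solutions, and $0\le v,w\le|V|$ by the maximum principle. Equation (2.3) is monotone and has constant sub- and supersolutions. It therefore has a unique solution in $\mathcal U$, and

$$-C_1\le Tu\le|V|+C_1,\qquad C_1=\max\{B,\operatorname{arcsinh}(\|k_1\|_\infty/2)\}.\tag{A.1}$$

For fixed $V$, the mapping $T$ is continuous in $L^2$ on the set of functions obeying these bounds, and its range is bounded in $H^1$. Schauder's theorem gives a steady state.

The functions $e^{-v},e^w\in H^1$ depend smoothly on $u\in L^\infty$, because they solve coercive linear problems with coefficients $e^{\pm u}$. Equip $Y$ with the norm $\|\Delta\mu\|_2$. By (2.1), $n$ and $p$ are smooth maps from $h+b+Y$ to $L^2$. The linearization of (2.3) in $\tilde u$ is $\Delta-q'(\tilde u)$, an isomorphism from $Y$ onto $L^2$. The implicit function theorem shows that $T$ is a smooth self-map of $h+b+Y=u^*+Y$.

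The last lemma is Stampacchia's truncation estimate, in the form used above.

**Lemma A.1** *Let $y_1,y_2\in X$ and $f\in L^2$. Suppose that for all $t\ge0$,*

$$\sum_i\|S_ty_i\|^2\le\sum_i\int|f|\,|S_ty_i|.$$

*Then $\|y_i\|_\infty\le C\|f\|_2$. The case of a single function is included by taking $y_2=0$.*

*Proof.* Let $a(t)=\sum_i|\{|y_i|>t\}|$. The inequalities of Hölder and Sobolev give $\|S_ty_i\|_6\le C\|f\|_2\,a(t)^{1/3}$. Hence, for $t'>t$,

$$a(t')\le C\|f\|_2^6\,(t'-t)^{-6}a(t)^2.$$

By the iteration lemma [14, Ch. II, Lemma B.1], a nonincreasing function with this property vanishes for $t\ge C\|f\|_2\,a(0)^{1/6}$. Finally $a(0)\le2|\Omega|$. □
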